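\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Th}{\ensuremath{\mathcal{T}}\xspace}
\newcommand{\DPLLT}{DPLL(\Th)\xspace}
\newcommand{\RR}{\ensuremath{\mathsf{RR}}\xspace}
\newcommand{\RW}{\ensuremath{\mathsf{RW}}\xspace}
\newcommand{\WR}{\ensuremath{\mathsf{WR}}\xspace}
\newcommand{\WW}{\ensuremath{\mathsf{WW}}\xspace}
\newcommand{\op}[1]{\mathsf{#1}}

\title{A Dichotomy for DPLL(T) Proofs of\\ Finite-State Programs under Relaxed Program Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial-order encodings let a bounded model checker weaken the memory model by dropping ordering constraints. We determine what this does to the size of \DPLLT proofs when a fixed finite-state program is unrolled for $n$ steps per thread. We consider the sixteen models obtained by relaxing any of the four program orders between reads and writes, without store forwarding or dependency ordering. If the read-to-write or the write-to-read order is preserved, as in TSO and PSO, then every safe program has proofs of size polynomial in $n$ that use no new atoms. If both orders are relaxed, some safe program requires size $2^{\Omega(n)}$, and $2^{O(n)}$ always suffices. If exactly one is relaxed, the degree of the polynomial has no primitive recursive bound in the size of the program, even for three threads and four locations. The results hold for both the cubic and the quadratic encoding. The lower bounds survive bit-blasting and arbitrary new atoms over the clocks.
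\end{abstract}

\section{Introduction}

A symbolic partial-order encoding~\cite{AKT13,HK15} gives each memory access a clock and asks an SMT solver whether the clocks can be ordered so that an assertion fails. One attraction of this method is that it treats memory models uniformly: a weaker model preserves less of the program order, and the formula loses some clauses. The size of a formula, however, says little about the cost of refuting it. Hadarean, Horn and King~\cite{HHK15} made this point by proving that the cubic and the quadratic encoding of a counter shared by $N$ threads both need $N!$ theory lemmas in \DPLLT~\cite{NOT06}. They proposed proof complexity as a way to diagnose encodings.

Their example assumes sequential consistency (SC), and both its number of threads and its range of values grow with $N$. We ask about the effect of the memory model itself. Fix a correct program with finitely many threads, states and values, and increase only the unrolling bound $n$, as a user of a bounded model checker would. For which memory models do the formulas have short proofs?

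Under SC the program has finitely many global states, and one expects a proof that walks through them. Under total store order (TSO), linearly many writes can be pending, so there can be exponentially many states. We show that polynomial proofs exist nevertheless, and we find the exact point at which they cease to exist. Of the four orders \RR, \RW, \WR and \WW between reads and writes, only \RW and \WR matter.

\paragraph{Contributions.}
We study the sixteen models that relax a subset of these four orders for accesses to different locations. As in the encodings of~\cite{HHK15}, each access has a single clock and there is no store forwarding. Dependencies impose no order. For safe finite-state programs and both encodings we prove the following.
(1)~In the twelve models that preserve \RW or \WR, every program has polynomial \DPLLT proofs over the atoms of the input. Under SC the degree is $O(tz)$ for $t$ threads and $z$ locations (Theorem~\ref{thm:upper}).
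(2)~In the other four models, the worst-case proof size is $2^{\Theta(n)}$ (Theorem~\ref{thm:exp} and Corollary~\ref{cor:exp}).
(3)~In the eight models that relax exactly one of \RW and \WR, including TSO and PSO, the degree can grow like the Ackermann function as the program grows, even with three threads and four locations (Theorem~\ref{thm:ack}).
Both lower bounds are unconditional and also apply to resolution after bit-blasting. Neither can be obtained by counting theory lemmas, because $n^{O(tz)}$ lemmas always suffice.

\paragraph{Organization.}
Section~\ref{sec:proofs} recalls two tools from proof complexity, and Section~\ref{sec:programs} defines the programs and their encodings. The upper bounds are in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} discusses related work and open questions. Three constructions used in the lower bounds are verified in Appendix~\ref{app}.

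\section{Prover Strategies and Intermediate Clauses}
\label{sec:proofs}

\paragraph{Proofs.}
Following~\cite{HHK15}, a \emph{Fixed-Alphabet-\DPLLT proof} for a CNF $\phi$ is a sequence of clauses that ends in the empty clause $\Box$. Each is a clause of $\phi$, a \Th-valid clause over the atoms of $\phi$ (a \emph{\Th-lemma}), or a resolvent of two earlier clauses. The \emph{size} of a proof is its number of clauses.

\paragraph{Strategies.}
We describe proofs by a game in the style of Pudl\'ak~\cite{Pud00}. A prover keeps a \emph{record}, which is a partial assignment to the atoms and is initially empty. He may forget literals, or query an unassigned atom, whose value an adversary then chooses. The adversary need not respect forgotten answers. The prover wins when the record falsifies an input clause or a \Th-lemma.

\begin{lemma}\label{lem:game}
If the prover can force a win using only records from a set $\mathcal R$, then $\phi$ has a Fixed-Alphabet-\DPLLT proof of size at most $|\mathcal R|$. It needs only the \Th-lemmas with which he wins.
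\end{lemma}
\begin{proof}
For each record from which he can force a win within $\mathcal R$, we derive a clause that it falsifies, by induction on the number of moves needed. A final record falsifies an input clause or a lemma. If he forgets, use the clause of the next record. If he queries an atom, use the clause of a successor that does not mention the atom, or else resolve the clauses of the two successors.
\end{proof}

The lower bounds use the following standard argument (see~\cite{BW01}).

\begin{lemma}\label{lem:middle}
Let $\Omega$ be a set of assignments, and consider $r\ge3$ conditions that are minimally unsatisfiable on $\Omega$. Suppose that each clause of a refutation is a resolvent or is implied on $\Omega$ by at most one condition. Then there are a clause $C$ of the refutation and a set $I$ of conditions, with $r/3<|I|\le 2r/3$, such that $I$ implies $C$ on $\Omega$ and no proper subset of $I$ does.
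\end{lemma}
\begin{proof}
Let $\rho(C)$ be the least number of conditions that imply $C$. Then $\rho(\Box)=r$, and $\rho$ is subadditive under resolution. Take the first clause with $\rho(C)>r/3$.
\end{proof}

\section{Finite-State Programs}
\label{sec:programs}

A \emph{program} $P$ has $t$ threads, $z\ge1$ locations and a finite set of values. A thread is a nondeterministic finite automaton whose transitions are labelled by reads $\op R(x,v)$, writes $\op W(x,v)$, $\op{fence}$ or $\op{skip}$. Every accepting state has a $\op{skip}$ loop. An error occurs if all threads accept.

A \emph{memory} $\mu$ maps locations to values. Applying $\op W(x,v)$ sets $\mu(x)$ to $v$. Applying $\op R(x,v)$ is possible only if $\mu(x)=v$. Reads and fences leave $\mu$ unchanged.

\begin{definition}
A \emph{memory model} is a set $S\subseteq\{\RR,\RW,\WR,\WW\}$ of \emph{relaxed} orders. The other orders are \emph{preserved}. For labels $\alpha,\beta$ other than $\op{skip}$, write $\alpha\ll\beta$ if one of them is a fence, if they access the same location, or if the order from the type of $\alpha$ to the type of $\beta$ is preserved.

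An \emph{error execution} consists of an accepting path for each thread and a linear order on all non-skip steps, such that (i)~a step labelled $\alpha$ comes before every later step of its thread labelled $\beta$ with $\alpha\ll\beta$, and (ii)~the steps can be applied in this order to the all-zero memory. The program is \emph{safe} under $S$ if it has no error execution.
\end{definition}

Thus SC is $\emptyset$. We use the names TSO and PSO for the ordering rules $\{\WR\}$ and $\{\WR,\WW\}$.

\begin{example}
Consider a thread that repeats $\op R(x,v);\op W(y,v)$, choosing $v$ anew each time. Under TSO all its reads may take effect before its first write. It then acts as a queue of unbounded length.
\end{example}

\paragraph{Partial-order encodings.}
To unroll $P$, take a Boolean \emph{guard} $g_{(i,\tau)}$ for each step $i\in\{1,\dots,n\}$ and each transition $\tau$. The \emph{control clauses} say that each thread has at least one true guard at each step, and exclude each pair of its guards at the same step. They also exclude consecutive transitions whose states do not match, first transitions that do not leave the initial state, and last transitions that do not enter an accepting state.

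An \emph{event} is a pair $(i,\tau)$ where $\tau$ is not a skip. It is \emph{enabled} if its guard is true. We write $e\ll f$ if $e$ and $f$ belong to one thread, $e$ has the smaller step, and their labels satisfy $\ll$. Each location also has an initial write of $0$, which is always enabled and is $\ll$ every event of a thread. We do not close $\ll$ transitively, since a disabled event should not order others. Two distinct events \emph{conflict} if they access the same location and at least one is a write. Let $val(e)$ be the value in the label of an access $e$.

Each event has a clock $\op c_e$, each access a selector $\op s_e$, and each read a value variable $\op{rv}_r$. Both encodings contain the control clauses and the following constraints, where the read $r$ and the writes $w\ne w'$ access the same location:
\begin{align*}
&g_e\land g_f\Rightarrow \op c_e\prec\op c_f &&\text{for } e\ll f, \tag{PPO}\\
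&\op c_e\prec\op c_f\lor\op c_f\prec\op c_e,\qquad \op s_w\ne\op s_{w'} &&\text{for conflicting } e,f, \tag{TO}\\
&g_r\Rightarrow\textstyle\bigvee_w \op s_w=\op s_r, \tag{SEL}\\
&\op s_w=\op s_r\Rightarrow g_w\land val(w)=\op{rv}_r\land\op c_w\prec\op c_r, \tag{RF}\\
&g_r\Rightarrow val(r)=\op{rv}_r. \tag{VAL}
\end{align*}
The cubic encoding $\phi^3_n$ adds
\[
\op s_w=\op s_r\land\op c_w\prec\op c_{w'}\land g_{w'}\Rightarrow\op c_r\prec\op c_{w'}. \tag{FR}
\]
The quadratic encoding $\phi^2_n$ instead has a variable $\op{sup}_r$ for each read and adds
\[
\op s_w=\op s_r\Rightarrow\op c_w=\op{sup}_r,\qquad
\op c_w\preceq\op c_r\land g_w\Rightarrow\op c_w\preceq\op{sup}_r. \tag{SUP}
\]
These are the encodings $\mathcal E^3$ and $\mathcal E^2$ of~\cite[Figure~1]{HHK15}, with fences and with clauses that describe the automata. Implications are distributed over conjunctions. In \Th, clocks are linearly ordered, distinct values are unequal, and the clock and selector domains have at least as many elements as there are events. Reals, integers and sufficiently wide bit-vectors all qualify.

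Each FR clause has a constant-size derivation from $\phi^2_n$. If its conclusion fails, TO gives $\op c_{w'}\prec\op c_r$, and SUP gives $\op c_{w'}\preceq\op{sup}_r=\op c_w$, contrary to its premise. So it suffices to prove upper bounds for $\phi^3_n$.

\paragraph{Local proofs.}
Our lower bounds allow new atoms. A \emph{local atom} is an arbitrary predicate of the clocks $\op c_e$, the write selectors $\op s_w$ and at most one other variable. A \emph{local proof} may use any valid clause over local atoms as a lemma. Every atom above is local, so Fixed-Alphabet-\DPLLT proofs are local. Bit-blasting replaces each atom by a circuit over the bits of its variables. Each bit and each gate is then a local atom, and the gate clauses are valid. Hence resolution refutations of the bit-blasted formulas are local proofs too.

\section{Upper Bounds for Both Encodings}
\label{sec:upper}

The prover will undo an alleged execution one event at a time. He cannot remember all accesses that have been reordered across his current position. We show that a bounded subsequence of them is always enough. Constant factors in this section depend on $P$.

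\paragraph{Tracking events.}
The prover \emph{tracks} some events whose guards are true in his record, always including the initial writes. When he starts to track an event, he queries all atoms that mention only tracked events. He uses only \Th-lemmas over these atoms. In describing his strategy we always assume that he has not yet won. In particular, the tracked events of a thread lie at different steps.

Call two events \emph{related} if they conflict or are comparable under $\ll$. For tracked events, write $e\to f$ if they are related and $\op c_e\prec\op c_f$ is in the record. The relation $\to$ is acyclic. By PPO and TO, it extends $\ll$ and orients every related pair.

A \emph{lane} consists of one thread's reads of a location, its writes to a location, or its fences. We use the following observation about tracked events.
\begin{quote}
$(*)$\quad Suppose $e\to f$. If $e'$ is $e$ or is earlier in the lane of $e$, and $f'$ is $f$ or is later in the lane of $f$, then $e'\to f'$.
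\end{quote}
Indeed, there is a directed path from $e'$ to $f'$, so they are distinct. They are related for the same reason as $e$ and $f$, and acyclicity fixes the direction.

A \emph{marker} $i\in\{0,\dots,n\}$ divides a lane into the steps up to $i$ and the steps after $i$. The prover \emph{holds} a marker if, on each side, he tracks the nearest enabled event and records that the lane's guards at the intervening steps are false. If a side has no enabled event, he records that all its guards are false. He achieves this by querying the guards in order. In the same way he can search an input clause for a true literal.

Our records will consist of at most $\kappa$ tracked events with the atoms among them, at most $\kappa$ other literals, and at most $\kappa$ intervals of false literals in lanes or clauses. For fixed $P$ and $\kappa$ there are $O(n^{c\kappa})$ such records, where $c$ is an absolute constant.

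\paragraph{Cuts.}
A \emph{cut} is a held marker in every lane. Events before the markers are \emph{past}, as are the initial writes. The others are \emph{future}. The \emph{head} of a lane is its last enabled past event, and its \emph{tail} is its first enabled future event. A cut is \emph{closed} if there is no arrow from a tail to a head. By $(*)$, there is then no arrow from any tracked future event to a tracked past event, even after more events are tracked.

The \emph{memory of a cut} gives $x$ the value of the $\to$-last tracked past write to $x$. This write is a head or an initial write, so it does not depend on which other events are tracked.

\begin{lemma}\label{lem:cut}
Given a closed cut, let $e$ be $\to$-maximal among the heads or $\to$-minimal among the tails. The prover can move $e$ to the other side and obtain a closed cut. Of the two cuts, let $\mu$ be the memory of the one where $e$ is future, and $\mu'$ that of the one where $e$ is past. Then applying $e$ to $\mu$ gives $\mu'$.
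\end{lemma}
\begin{proof}
He moves the marker across $e$ and finds the next enabled event of the lane. By $(*)$ and closedness, in both cases there is no arrow from $e$ to a past event and none from a future event to $e$. So the new cut is closed. If $e$ is a write, it follows all other past writes to its location, which proves the claim about memories. For a fence there is nothing to prove.

Let $e$ be a read of $x$. The prover searches its SEL clause for a write $w$ with $\op s_w=\op s_e$, queries $g_w$, which RF forces to be true, and tracks $w$. By RF and VAL, $w\to e$ and $val(w)=val(e)$. Thus $w$ is past. Let $w'$ be the last past write to $x$, so that $w'\to e$. If $w\ne w'$, then $w\to w'$, and FR gives $e\to w'$, a contradiction. Hence $\mu(x)=val(e)$.
\end{proof}

\begin{corollary}\label{cor:exp}
If $P$ is safe under $S$, then $\phi^3_n$ and $\phi^2_n$ have Fixed-Alphabet-\DPLLT proofs of size $2^{O(n)}$ with $n^{O(tz)}$ \Th-lemmas.
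\end{corollary}
\begin{proof}
The prover queries all $O(n)$ guards and never forgets them. This gives an accepting path for each thread. He starts with the cut in which every event is past and repeatedly moves a maximal head, tracking only $O(tz)$ events at a time. A maximal head is not $\ll$ any enabled past event, since it would then be $\ll$ the head of that event's lane. If he ran out of heads without winning, the reverse order of removal would be an error execution, by Lemma~\ref{lem:cut}. Now apply Lemma~\ref{lem:game}.
\end{proof}

\paragraph{A machine with buffers.}
Assume that $S$ preserves \RW. Call a label \emph{immediate} if it is a fence, if it is a write and \WW is preserved, or if it is a read and $S=\emptyset$. All other reads and writes are \emph{buffered}. Each thread has one FIFO buffer per location for its buffered writes. For its buffered reads it has a single buffer if \RR is preserved, and one per location otherwise. So two buffered labels of the same type share a buffer exactly when they satisfy $\ll$.

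A \emph{configuration} consists of the thread states, a memory and the buffer contents. A thread can make three kinds of move, each referring only to its own buffers.
\begin{description}
\item[Perform.] Remove the first entry of a write buffer and apply it to the memory. Alternatively, apply a buffered read $\beta$ to the memory and append it to its buffer, provided that no write $\alpha$ in a buffer has $\alpha\ll\beta$.
\item[Issue.] Take a transition with label $\alpha$. A buffered read must be the first entry of its buffer, and is removed. A buffered write is appended to its buffer. An immediate label is applied to the memory. If $\alpha$ is a write or a fence, no read $\beta$ in a buffer may have $\alpha\ll\beta$. A fence also requires empty write buffers.
\item[Delete.] Remove a buffer entry that is neither first nor last.
\end{description}
The \emph{initial} configuration has initial states, zero memory and empty buffers. A \emph{final} configuration has accepting states and empty buffers.

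\begin{lemma}\label{lem:sound}
If a final configuration is reachable from the initial one, then $P$ has an error execution.
\end{lemma}
\begin{proof}
Take the issued transitions, ordered by the times at which they are applied to the memory. Deleted reads are never issued and are ignored. Place deleted writes, in their original order, just before the next undeleted write of their buffer. Since last entries are never deleted, that write exists and the buffer does not become empty before it is performed. Deleted writes are overwritten at once, so condition~(ii) holds.

For (i), let $e$ precede $f$ in a thread, with $e\ll f$. Only buffered writes are applied after they are issued, and only buffered reads before. So we may assume that $e$ is a buffered write or $f$ is a buffered read. If both have the same type, they share a buffer and keep their order. If $f$ is a fence, the buffer of $e$ is empty when $f$ is issued. In the remaining case, $f$ is a buffered read and $e$ is a write or a fence. Then $f$ was not in a buffer when $e$ was issued, so it is performed later. At that time the buffer of $e$, if it has one, is empty.
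\end{proof}

Write $\gamma\sqsubseteq\gamma'$ if $\gamma$ results from $\gamma'$ by Delete moves. Higman's lemma~\cite{Hig52} says that words over a finite alphabet are well-quasi-ordered by the subsequence relation. Applied to the interiors of the buffers, it shows that $\sqsubseteq$ is a well-quasi-order. Let $U$ be the set of configurations from which a final one is reachable. Because of Delete, $U$ is upward closed. It has finitely many minimal elements. Let $b$ bound the total number of buffer entries in each of them. This number depends on $P$ and $S$ but not on $n$. Under SC the buffers are always empty, so $b=0$.

\begin{theorem}\label{thm:upper}
Let $S$ preserve \RW or \WR, and let $P$ be safe under $S$. Then $\phi^3_n$ and $\phi^2_n$ have Fixed-Alphabet-\DPLLT proofs of size $O(n^d)$, where $d$ depends only on $P$ and $S$. Under SC one can take $d=O(tz)$.
\end{theorem}
\begin{proof}
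Suppose first that \RW is preserved. The prover keeps a closed cut and a \emph{pointer} $\iota\in\{0,\dots,n\}$ for each thread. He holds $\iota$ as a second marker in every lane of the thread. If $\iota>0$, he also records a true guard at step $\iota$ and tracks its event, if there is one. Events at steps up to $\iota$ are \emph{issued}. An event of a thread is \emph{waiting} if it is past and not issued, or issued and future. He maintains the following invariant for tracked events.
\begin{itemize}
\item[(A)] Waiting past events are buffered reads, and waiting future events are buffered writes.
\end{itemize}
His position then defines a configuration $\gamma$. A thread's state is the target of the transition at its pointer, or the initial state if $\iota=0$. The memory is that of the cut. The buffers list the \emph{tracked} waiting events in program order. The second invariant is
\begin{itemize}
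\item[(B)] $\gamma\in U$.
\end{itemize}
He begins with all markers at $n$. Nothing is waiting and $\gamma$ is final, so both invariants hold.

The waiting events of a lane lie between its two markers. If any of them is enabled, the first and last enabled ones are tracked. Tracking another event therefore preserves (A), and at most inserts an entry into the interior of a buffer. So it also preserves~(B).

In each round he moves some markers backwards, after tracking the events needed to hold them in their new positions. Let $\gamma$ and $\gamma'$ be the configurations before and after the move, with respect to all events now tracked. We show that the machine can go from $\gamma'$ to $\gamma$, so that $\gamma'\in U$. In each case (A) is clearly preserved.

\emph{Case 1: some pointer is at a skip, a buffered read or a future write.} He decreases that pointer. The control clauses ensure that the states match. A read here is past by (A), and becomes the first entry of its buffer. A write here is buffered by (A), and was the last entry of its buffer. By closedness it is not $\ll$ any waiting read. So Issue leads from $\gamma'$ to $\gamma$.

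\emph{Case 2: Case 1 does not apply, and there is a head.} By (A), every nonzero pointer is at a past event that is immediate or a write. He moves a maximal head $e$ to the future, and Lemma~\ref{lem:cut} accounts for the change of memory.
\begin{itemize}
\item Let $e$ be a buffered read. It is not issued, since otherwise it would be $\ll$ the past write or fence at its pointer. (This uses \RW.) By maximality, $e$ is the last entry of its buffer. By closedness, no waiting write is $\ll e$. So Perform leads from $\gamma'$ to $\gamma$.
\item Let $e$ be a buffered write. It is issued by (A), and becomes the first entry of its buffer. Again Perform applies.
\item Let $e$ be immediate. It is issued by (A). It lies at its pointer, since otherwise it would be $\ll$ the past event there. He decreases the pointer as well. By maximality, $e$ is not $\ll$ any waiting read. If $e$ is a fence, closedness shows that its thread has no waiting write. So Issue applies.
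\end{itemize}

He ends the round by choosing a minimal element $\gamma_0\sqsubseteq\gamma'$ of $U$. He keeps the initial writes, the markers, the guards at the pointers, at most $b$ events that represent $\gamma_0$, and the atoms among the retained events. He forgets everything else. The resulting configuration lies between $\gamma_0$ and $\gamma'$, so (B) still holds.

Markers only move backwards. If he never won, he would reach a position where neither case applies. There all pointers are $0$ and there are no heads, so $\gamma$ is the initial configuration. By (B) and Lemma~\ref{lem:sound}, this contradicts safety. His records have $\kappa=O(b+tz)$, and Lemma~\ref{lem:game} gives the bound.

Now suppose that \WR is preserved. We reverse time. Reversing the automata exchanges \RW and \WR, so the machine is defined for the reversed program. We also reverse its memory: applying $\op W(x,v)$ now requires $\mu(x)=v$ and replaces $\mu(x)$ by any value. Runs start with the accepting states of $P$ and any memory, and end with the initial states of $P$ and zero memory.

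Such a run, read backwards, gives an error execution of $P$. The proof of Lemma~\ref{lem:sound} needs one change. Deleted writes are placed just \emph{after} the preceding undeleted write of their buffer. That write is still in the buffer when they are deleted, because first entries are never deleted. In the original direction of time they are again overwritten at once.

The prover starts with all events of threads in the future and follows the same strategy, with past and future exchanged and steps counted from the end. The memory of a cut keeps its original definition. He now moves minimal tails, which is the other case of Lemma~\ref{lem:cut}. The rest of the argument is unchanged.
\end{proof}

Each \Th-lemma in these proofs mentions boundedly many variables. With words of $O(\log n)$ bits, it can be derived from the gate clauses in polynomial size by trying all values. So the bit-blasted formulas also have polynomial resolution refutations.

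\section{Lower Bounds for Both Encodings}
\label{sec:lower}

By Corollary~\ref{cor:exp} and~\cite[Theorem~2.2]{HHK15}, a non-interfering set of critical assignments for our formulas has size $n^{O(tz)}$. To go further we must count resolution steps. We first reduce the task to one about queues. Lemmas~\ref{lem:safe}, \ref{lem:template} and~\ref{lem:ack} are proved in Appendix~\ref{app}.

\paragraph{Queue machines.}
A \emph{queue machine} $Q$ is a finite automaton with one initial and one accepting state. Its labels are $\op{push}_j(a)$ and $\op{pop}_j(a)$, where $j$ names a queue and the letter $a$ is nonzero. A \emph{lossy run} is an accepting path in which the pops of each queue can be mapped injectively, and in order, to earlier pushes of the same letters on that queue. Equivalently, it is a run on initially empty queues that may lose entries.

We turn $Q$ into programs using the macros
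\[
\op{send}(x,a)=\op W(x,a);\op W(x,0),\qquad \op{recv}(x,a)=\op R(x,a);\op R(x,0).
\]
A \emph{main thread} executes $\op{send}(x_j,a)$ for $\op{push}_j(a)$, and $\op{recv}(y_j,a)$ for $\op{pop}_j(a)$. Each queue has a \emph{relay} thread, which repeats a body any number of times, choosing $a$ anew each time.
\begin{center}
\begin{tabular}{lll}
\toprule
Program & Main thread & Body of relay $j$\\
\midrule
$P_{\WR}(Q)$ & follows $Q$ & $\op{recv}(x_j,a);\op{send}(y_j,a)$\\
$P_{\RW}(Q)$ & follows $Q$ backwards & $\op{send}(y_j,a);\op{recv}(x_j,a)$\\
\bottomrule
\end{tabular}
\end{center}
A third program $P_{\WR,\RW}(Q)$ adds acknowledgements to $P_{\WR}(Q)$. Each queue has a second relay from $x'_j$ to $y'_j$. The main thread executes $\op{recv}(y'_j,1)$ after each push and $\op{send}(x'_j,1)$ after each pop.

\begin{lemma}\label{lem:safe}
If $Q$ has no lossy run, then $P_{\WR}(Q)$ is safe when \RW is preserved, and $P_{\RW}(Q)$ is safe when \WR is preserved. Under any model, in an error execution of $P_{\WR,\RW}(Q)$ the word pushed on each queue equals the word popped from it.
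\end{lemma}

A \emph{template} is a sequence of operations $\op{push}_j$ and $\op{pop}_j$ without letters, with equally many pushes and pops on each queue. The $i$th push on a queue is \emph{paired} with its $i$th pop. The template is \emph{causal} if each push precedes its pop. A \emph{labelling} assigns to each operation a transition of $Q$ of that form, such that the first leaves the initial state and the last enters the accepting state. Consecutive operations are joined by a \emph{link}, which is satisfied if their states match. Paired operations are also joined by a link, which is satisfied if their letters agree.

\begin{lemma}\label{lem:template}
Take one of the three programs, and a model that relaxes the orders in its subscript. Fix a template of length at most $n/4$, which must be causal unless the program is $P_{\WR,\RW}(Q)$. Then each labelling defines a valuation of the variables of $\phi^3_n$ and $\phi^2_n$ such that:
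\begin{itemize}
\item[(i)] the truth of each local atom depends on the label of at most one operation;
\item[(ii)] each input clause is true under all labellings or is implied by one link.
\end{itemize}
\end{lemma}

\paragraph{Both orders relaxed.}
We embed Tseitin's parity contradiction on an expander~\cite{Urq87}, using two published results. Bourgain and Yehudayoff~\cite{BY13} give constants $d$ and $\varepsilon>0$ such that, for all large $N$, there are strictly increasing partial maps $\psi_1,\dots,\psi_d$ on $\{1,\dots,N\}$ with $|\bigcup_j\psi_j(A)|\ge(1+\varepsilon)|A|$ whenever $|A|\le N/2$. We may assume that $\psi_1$ is the identity. Ben-Sasson and Wigderson~\cite{BW01} show that if every refutation of a CNF with $V$ variables and width $w_0$ contains a clause of width at least $w\ge w_0$, then every refutation has size $\exp(\Omega((w-w_0)^2/V))$.

\begin{theorem}\label{thm:exp}
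There is a program, safe under all sixteen models, such that all local proofs for $\phi^3_n$ and $\phi^2_n$ have size $2^{\Omega(n)}$ whenever both \RW and \WR are relaxed.
\end{theorem}
\begin{proof}
Let $Q$ have $d$ queues, letters $1$ and $2$, initial state $0$ and accepting state $1$. In either state it may push or pop any letter, which it adds to the state modulo $2$. By Lemma~\ref{lem:safe}, $P_{\WR,\RW}(Q)$ is safe, since every letter would be added twice.

Let $N=\lfloor n/(8d)\rfloor$. The template first goes through $u=1,\dots,N$ and pushes on each queue $j$ for which $\psi_j(u)$ is defined. It then goes through $u=1,\dots,N$ and pops from each queue $j$ for which $u$ is in the range of $\psi_j$. By monotonicity, the push for $u$ on queue $j$ is paired with the pop for $\psi_j(u)$. Call the at most $2d$ operations for $u$ a \emph{cluster}. Each cluster is connected by links, because $\psi_1$ is the identity.

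Let $\Gamma$ be the CNF with a variable $[o{:}\tau]$ for each operation $o$ and each of its at most four labels $\tau$. It says that each operation has exactly one label and excludes each pair of labels that violates a link. It has $O(N)$ variables and constant width.

A local proof of size $s$ gives a resolution refutation of $\Gamma$ of size $O(s)$. By Lemma~\ref{lem:template}(i), we can replace each literal by a disjunction of variables $[o{:}\tau]$ for a single $o$. A clause that is true under all labellings then contains all variables of some operation. Any other input clause has a subclause on two operations that is implied by a link, and this subclause has a constant-size derivation. A resolution step is simulated by a constant number of steps with the at-most-one clauses.

It remains to show that $\Gamma$ needs width $\Omega(N)$. The links are unsatisfiable by parity, and minimally so. If a link between paired operations is omitted, use the letter $1$ only at its push. If a link between consecutive operations is omitted, use the letter $2$ throughout and change state there. Take $C$ and $I$ from Lemma~\ref{lem:middle}.

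Call an operation \emph{mixed} if it has a link $f\in I$ and a link $f'\notin I$. We claim that $C$ mentions every mixed operation. Some labelling falsifies $C$ and violates only $f$ among the links in $I$. A label consists of three bits with even sum: its source, the parity of its letter, and its target. Flip the two bits that belong to $f$ and $f'$. Now all of $I$ is satisfied, so $C$ has become true. This proves the claim.

A cluster without a mixed operation has all its links inside $I$ or all outside $I$. No link joins clusters of these two classes. There are at least $N/3$ links inside $I$ and at least $N/3$ outside, and a cluster meets at most $6d$ links. So either $N/(36d)$ clusters contain a mixed operation, or both classes have at least $N/(36d)$ clusters. In the second case, the smaller class has at least $\varepsilon N/(36d)$ neighbours outside itself, and each contains a mixed operation. Thus $C$ has width $\Omega(N)$, and $s=2^{\Omega(N)}$.
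\end{proof}

\paragraph{One order relaxed.}
Define $F_0(x)=x+2$ and $F_{i+1}(x)=F_i^{x}(1)$, where the exponent denotes iteration. The function $k\mapsto F_k(k)$ is a version of the Ackermann function and eventually exceeds every primitive recursive function.

Let $\op{Shuffle}$ be the following machine with two queues, a \emph{token} letter $\bullet$ and a \emph{blank} letter $\circ$. Its states are \emph{empty} and \emph{full}, and it starts and ends in \emph{empty}. Popping a token from either queue leads from \emph{empty} to \emph{full}, and pushing a token leads back. Blanks may be pushed and popped freely, without a change of state.

\begin{lemma}\label{lem:ack}
Let $k\ge1$ and $K=F_k(k)$. There are machines $\op{Make}$ and $\op{Take}$, of size polynomial in $k$ and using only queue~1, such that $Q_k=\op{Make};\op{Shuffle};\op{Take}$ has no lossy run. Without losses, $\op{Make}$ can turn the empty queue into $\bullet^K$, and $\op{Take}$ can turn $\bullet^{K+1}$ into the empty queue.
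\end{lemma}

\begin{theorem}\label{thm:ack}
Let $S$ relax exactly one of \RW and \WR. For every $k\ge1$ there is a program of size polynomial in $k$, with three threads and four locations, that is safe under $S$ and for which all local proofs for $\phi^3_n$ and $\phi^2_n$ have size $\Omega(n^{h/12})$. Here $h=\lfloor F_k(k)/2\rfloor$, and the constant factor depends on $k$.
\end{theorem}

Under SC the same programs have proofs whose degree is an absolute constant, by Theorem~\ref{thm:upper}.

We will ask $\op{Shuffle}$ to route $K$ tokens to $K+1$ destinations. A random restriction readily eliminates clauses that name the positions of many tokens. The difficulty lies in clauses that locate tokens by excluding most other positions. We eliminate these by sending $h$ tokens along random routes.

\begin{proof}
Use $P_{\WR}(Q_k)$ if \WR is relaxed and $P_{\RW}(Q_k)$ otherwise. It is safe by Lemmas~\ref{lem:safe} and~\ref{lem:ack}.

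\emph{The template.} Let $L$ be large, $m=L^2$ and $\ell=6m^3$. Consider a graph with layers $0,\dots,\ell+1$. Layer $0$ has $K$ sources, layer $\ell+1$ has $K+1$ sinks, and each \emph{inner} layer has $m$ vertices. \emph{Gap} $i$ consists of all edges from layer $i$ to layer $i+1$. Each edge is represented by a queue entry, its \emph{cell}. Each source also has an incoming cell, and each sink an outgoing cell.

The template starts with the lossless run of $\op{Make}$, whose tokens are the incoming cells of the sources. It then treats each vertex $v$, layer by layer, in three phases:
\begin{enumerate}
\item Pop each cell of queue~1 once. Push it on queue~2 if it enters $v$, and back on queue~1 otherwise.
\item Pop all cells from queue~2.
\item Push the cells that leave $v$ on queue~1.
\end{enumerate}
This leaves the $K+1$ outgoing cells of the sinks, and the template ends with the lossless run of $\op{Take}$. It is causal. There are $O(m^4)$ vertices and the queues hold $O(m^2)$ cells, so its length is $O(L^{12})$. We can thus apply Lemma~\ref{lem:template} with $L=\Theta(n^{1/12})$.

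A \emph{routing} is a tuple $(M_0,\dots,M_\ell)$ of matchings, one in each gap, such that $M_0$ covers the sources and $M_\ell$ covers the sinks. It defines a labelling as follows. The runs of $\op{Make}$ and $\op{Take}$ keep their transitions. Cells of edges outside the matchings are blanks, and all other cells are tokens. Phases~1 and~2 start in state \emph{empty}, and phase~3 ends in it.

The only links that can fail are those between phases~2 and~3 at inner vertices. In layer $i$ they all hold exactly when $M_{i-1}$ and $M_i$ cover the same vertices of the layer. We then call the layer \emph{balanced}.

Each label is determined by the partner of one vertex in one matching, where the partner may be absent. The same therefore holds for each local atom. It follows that the set $B_C$ of routings that falsify a clause $C$ is described by a set of \emph{forbidden} edges and a set of \emph{demands} of the form ``$M_i$ covers $v$''. Fix such a description for every clause of a given proof.

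\emph{The restriction.} For each inner layer, independently choose a uniformly random injection from $\{1,\dots,L\}$ into the layer. The images of $j$ form a path through the inner layers, called \emph{line} $j$. Lines $1,\dots,h$ are the \emph{decoys}, and we attach decoy $j$ to the $j$th source and sink. Let $\Omega$ be the set of routings that contain the decoys with their attaching edges and cover no inner vertex outside the lines. Call $C$ \emph{good} if
\begin{itemize}
\item[(a)] fewer than $h$ inner vertices occur in its demands;
\item[(b)] fewer than $m^3$ of the gaps $1,\dots,\ell-1$ contain a forbidden edge;
\item[(c)] at least $2K$ lines contain no forbidden edge.
\end{itemize}
We bound the probability that $B_C$ meets $\Omega$ although $C$ is not good.

If (a) fails, then $h$ fixed vertices must lie on lines. This has probability at most $(L/m)^h=L^{-h}$. If (b) fails, choose forbidden edges in at least $m^3/2$ pairwise nonadjacent gaps. The first decoy uses each independently with probability $m^{-2}$, so it avoids them with probability at most $e^{-m/2}$. For (c), condition on the unordered set of lines. The decoys are a uniformly random $h$-subset of it. If fewer than $2K$ lines avoid the forbidden edges, then all decoys do so with probability at most $(2K/L)^h$.

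The total is $O(L^{-h})$. Unless the proof has size $\Omega(L^h)$, we can therefore fix the lines so that every clause $C$ with $B_C\cap\Omega\ne\emptyset$ is good. We show that this is impossible.

\emph{An intermediate clause.} No routing balances all $\ell$ inner layers. All layers but any given one can be balanced within $\Omega$, by using the first $K$ lines before it and the first $K+1$ after it. Lemma~\ref{lem:middle} gives a clause $C$ and a minimal set $I$ of layers that cannot all be balanced in $B_C\cap\Omega$, with $\ell/3<|I|\le2\ell/3$. By minimality, $B_C\cap\Omega$ is nonempty, so $C$ is good.

The set $B_C\cap\Omega$ is a Cartesian product over the gaps, and the balance of layer $i$ involves only $M_{i-1}$ and $M_i$. By minimality, $I$ is an interval $[p,q]$. It contains $q-p\ge2m^3$ gaps. By (a) and (b), some gap $c$ with $p\le c<q$ has no forbidden edge and no demand.

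Consider the \emph{left part} $M_{p-1},\dots,M_{c-1}$ and the \emph{right part} $M_{c+1},\dots,M_q$. A \emph{solution} of a part is a choice of its matchings that is allowed by $B_C\cap\Omega$ and balances the layers between them. In other words, it is a family of disjoint paths across the part that includes the decoys, uses only inner vertices on lines, avoids forbidden edges and meets the demands. Both parts have solutions, by the minimality of $I$.

We claim that a part containing neither sources nor sinks has solutions with $K$ paths and with $K+1$ paths. Remove the decoys and their vertices. Solutions then correspond to integral flows with vertex capacities $1$ and with lower bound $1$ at fewer than $h$ vertices. Discarding the paths that meet no demand gives a feasible flow of value less than $h$, and $h\le K-h$.

For a feasible network, the maximum flow value is the minimum, over all cuts, of the forward capacities minus the backward lower bounds~\cite{FF62}. By (c), every cut has forward capacity at least $2K-h$. So the maximum is at least $2K-h-(h-1)\ge K+1$. Augmenting one unit at a time yields flows of values $K-h$ and $K+1-h$. Restoring the decoys proves the claim.

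A solution of a part that contains the sources has $K$ paths, and one that contains the sinks has $K+1$. Since $|I|<\ell$, at most one of the parts is of this kind. So the two parts have solutions with equally many paths. Gap $c$ is unrestricted by $C$, so we can join them by a matching $M_c$ that contains the decoy edges. This balances all of $I$ within $B_C\cap\Omega$, a contradiction. Hence the proof has size $\Omega(L^h)=\Omega(n^{h/12})$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Among the sixteen models, all safe finite-state programs have polynomial \DPLLT proofs exactly when \RW or \WR is preserved. The choice between the two encodings does not move this boundary, and neither does bit-blasting. The obstacle differs from the one found in~\cite{HHK15}: our hard formulas need few theory lemmas, and their cost lies in propositional reasoning.

The closest work on memory models is by Atig, Bouajjani, Burckhardt and Musuvathi~\cite{ABBM10,ABBM12}. They proved that reachability is decidable for TSO, PSO and a further model that relaxes \RR, that its complexity under TSO is not primitive recursive, and that relaxing \RW in TSO makes it undecidable. Our boundary agrees with theirs on these ordering rules, and our relays adapt their simulations of channels by shared memory. Their results concern algorithms that take the program as input, and do not bound the size of proofs for the unrollings of a fixed program. The read buffers in Section~\ref{sec:upper} follow the load-buffer semantics of~\cite{AABN18}, and the finite basis of $U$ is the method of Abdulla and Jonsson~\cite{AJ96}. What we add there is that a proof can follow this basis using only the atoms of the encoding. The simplicity of SC is also reflected in the bounded treewidth of its executions (see~\cite{KP26}).

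Robere, Kolokolova and Ganesh~\cite{RKG18} relate SMT solvers to resolution modulo theories. Singh, Liew, Vinyals and Ganesh~\cite{SLVG26} obtain short resolution proofs from suitable sequences of small interpolants. Neither work treats memory models. Random restrictions were used to bound the degree of polynomial-size resolution proofs from below by Atserias, Lauria and Nordstr\"om~\cite{ALN16}. Lemma~\ref{lem:ack} follows Schnoebelen's method~\cite{Sch10} of running a lossy Ackermann computation forwards and then backwards. The connection between monotone expanders and queues is discussed in~\cite{DSW16}.

Theorem~\ref{thm:upper} shows that short proofs exist, but not that a particular solver finds them. We have not determined how large the degree can be for the three models other than SC that preserve both \RW and \WR. It would also be useful to extend the classification to encodings with store forwarding, dependency ordering or several clocks per write.

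\appendix
\section{Proofs for the Queue Constructions}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Each location is written by one thread and read by one thread, and each thread's accesses to it keep their order. The first read of a receive therefore falls between the two writes of a send of the same letter. This maps receives to sends in order. The map is injective, because a read of $0$ separates the first reads of consecutive receives. Composing these maps through a relay, we map pops injectively and in order to pushes of the same letters.

Consider $P_{\WR}(Q)$ with \RW preserved. The following occur in order: the first write of the push, the first read of the relay's receive, the first write of the relay's send, and the first read of the pop. If the pop preceded the push in the main thread, \RW would close a cycle. So the main thread follows a lossy run of $Q$.

Consider $P_{\RW}(Q)$ with \WR preserved. Now the following occur in order: the first read of the pop, the second write of the relay's send, the first read of the relay's receive, and the second write of the push. By \WR, the push cannot precede the pop in the main thread. Since that thread follows $Q$ backwards, we again have a lossy run.

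In $P_{\WR,\RW}(Q)$, the first relay shows that a queue has at most as many pops as pushes. The second relay gives the reverse inequality. So the map from pops to pushes is an order-preserving bijection.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
Set the guards of the main thread according to the transitions in the labelling, reading the template backwards for $P_{\RW}(Q)$. Each relay runs its body once for each push on its queue, with the letter of that push. Acknowledgement relays use the letter $1$. Pad all threads with skips. Each guard depends on at most one label. The type and location of the enabled event at each step depend on no label.

Order the steps as follows. The main thread runs in program order. Its $i$th macro on a location is interleaved with the relay's $i$th macro on that location, in the order first write, first read, second write, second read. Skips come last. The reads of a relay stay in order, and so do its writes. In $P_{\WR}(Q)$, causality places the relay's $i$th receive before its $i$th send, so only \WR pairs are inverted. In $P_{\RW}(Q)$, it places the $i$th send before the $i$th receive, so only \RW pairs are inverted. In the third program both kinds may be inverted. Inverted pairs always access different locations, so the order respects $\ll$ on enabled events.

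Assign distinct clocks to all events, enabled or not, following this order of steps. Put the initial writes first, and within a step put reads before writes. Give the writes distinct selectors. None of these values depends on the labelling.

For each read $r$, enabled or not, let $w$ be the latest enabled write to its location with $\op c_w\prec\op c_r$. Put $\op s_r=\op s_w$, $\op{rv}_r=val(w)$ and $\op{sup}_r=\op c_w$. The step of $w$ does not depend on the labelling, so each of these variables depends on at most one label. This proves~(i).

By construction, PPO, TO, SEL, RF, FR and SUP hold under every labelling. A control clause can fail only between two operations of the main thread, and then their link is violated. A VAL clause can fail only at the first read of a pop. That read sees the letter of the paired push, so again a link is violated. This proves~(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ack}]
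Take counter letters $a_0=\bullet,a_1,\dots,a_k$ and a marker letter $\#$. The value of a counter is the number of its occurrences in queue~1. To \emph{rotate} a letter is to pop it and push it back. We use three instructions:
\begin{itemize}
\item $\op{inc}\,a$ pushes $a$;
\item $\op{dec}\,a$ rotates any number of counter letters and then pops $a$;
\item $\op{reset}\,a$ pushes $\#$, rotates any number of counter letters other than $a$, and pops $\#$.
\end{itemize}
The queue never holds more than one $\#$. So if a reset completes, no $a$ remains, even with losses. Only $\op{inc}$ can increase a counter. Without losses, $\op{dec}\,a$ can be executed if $a$ is positive, and $\op{reset}\,a$ if $a$ is zero.

Let $\op{Up}_0$ increment $a_0$ twice, and let $\op{Down}_0$ decrement it twice. Writing $a$ for $a_{i+1}$, define
\begin{align*}
\op{Up}_{i+1}&=\op{reset}\,a;\ (\op{dec}\,a_0;\op{inc}\,a)^*;\ \op{reset}\,a_0;\ \op{inc}\,a_0;\ (\op{dec}\,a;\op{Up}_i)^*,\\
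\op{Down}_{i+1}&=\op{reset}\,a;\ (\op{Down}_i;\op{inc}\,a)^*;\ \op{dec}\,a_0;\ \op{reset}\,a_0;\ (\op{dec}\,a;\op{inc}\,a_0)^*.
\end{align*}
Each procedure contains one copy of its predecessor, so the automata have size polynomial in $k$. This remains true after eliminating the silent transitions used to compose them.

By induction, each $F_i$ is strictly increasing and satisfies $F_i(x)>x$. Suppose a procedure changes $a_0$ from $x$ to $y$, possibly with losses. We claim that $y\le F_i(x)$ for $\op{Up}_i$, and $F_i(y)\le x$ for $\op{Down}_i$. Both statements are clear for $i=0$.

In $\op{Up}_{i+1}$, the last loop starts with $a_0\le1$ and runs $s\le x$ times. So $y\le F_i^s(1)\le F_{i+1}(x)$. In $\op{Down}_{i+1}$, suppose the first loop runs $s$ times. It must end with $a_0\ge1$, so $F_i^s(1)\le x$. Since $y\le s$, we get $F_{i+1}(y)\le x$.

If there are no losses and $a_1,\dots,a_i$ start at zero, the same induction shows that $\op{Up}_i$ can turn $x$ into $F_i(x)$, and $\op{Down}_i$ can turn $F_i(x)$ into $x$, leaving those counters at zero.

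Let $\op{Make}=(\op{inc}\,a_0)^k;\op{Up}_k$ and $\op{Take}=\op{dec}\,a_0;\op{Down}_k;(\op{dec}\,a_0)^k$. The two lossless runs follow from the previous paragraph. In a lossy run of $Q_k$, $\op{Make}$ would leave at most $K$ tokens, and $\op{Shuffle}$ cannot increase their number. So $\op{Down}_k$ would start with fewer than $F_k(k)$ tokens and end with fewer than $k$. The last $k$ decrements would then be impossible.
\end{proof}

\end{document}
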